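\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\U}{\widetilde{\mathcal{U}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\logit}{logit}

\title{Optimal Rates for Eliciting Risk Aversion via Interactive Questioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

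{\footnotesize
\begin{tabular}{l@{} p{350pt}}
\hline \\[-.2em]
\textsc{Abstract}: \ & We study how quickly a robo-advisor can learn a client's cost function and spectral risk measure from $N$ adaptive binary choices. Cheng, Coache and Jaimungal obtained the error bound $O(\sqrt{\ln N/N})$ for Lipschitz risk spectra. We prove that the optimal error is of order $N^{-2}$ and that the Lipschitz condition can be dropped. For spectra bounded by $\lambda\ge2$, the minimax error is $\Theta(N^{-2}\ln\lambda)$ for large $N$, with absolute constants. We also determine the optimal rates for the narrower question format used in the earlier bound: $N^{-2}$ under a H\"older condition at one endpoint, and $N^{-1}\ln N$ under boundedness alone.
\\[0.5em]
\textsc{Keywords:} \ & robo-advising, preference elicitation, spectral risk measures, query complexity, minimax rates \\[0.5em]
\hline
\end{tabular}
}

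\section{Introduction}\label{sec:Intro}

A robo-advisor needs a numerical description of a client's attitude toward risk before it can act for that client. Most clients cannot supply one, but they can say which of two lotteries they prefer. Each such question takes time, so the accuracy attainable with a given number of questions is a basic measure of an elicitation method.

Cheng, Coache and Jaimungal \cite{CCJ} formulate this task as an inverse reinforcement learning problem on three states. The client has an unknown cost $c_0$ for the middle state and an unknown spectral risk measure indexed by $\mu_0$. Their convergence theorem \cite[Theorem 6.3]{CCJ} assumes that the risk spectrum is bounded and Lipschitz. It determines both unknowns to accuracy $O(J^{-1/2})$ in $J\lceil\log_2J\rceil$ rounds, which is an error of $O(\sqrt{\ln N/N})$ after $N$ rounds. To our knowledge this is the best rate available for the model. The later exponential rate of \cite{LLW} concerns known costs and finitely many candidate risk measures.

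The model of \cite{CCJ} allows any pair of lotteries on the three states, while their theorem uses a two-parameter family that we call \emph{basic} questions. We find the minimax order of the error in $\mu_0$ for both formats, with and without the Lipschitz condition. For $c_0$ in a compact subset of $(0,1)$, the orders are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & basic questions & all binary-choice questions\\ \hline
bounded Lipschitz spectrum & $N^{-2}$ & $N^{-2}$\\
bounded spectrum & $N^{-1}\ln N$ & $N^{-2}$
\end{tabular}
\end{center}
In more detail, we prove the following.
\begin{itemize}
\item Optimal rate: Theorem~\ref{thm:Main} assumes only that the spectrum is bounded by $\lambda$. It gives error $O(N^{-2}\ln(2\lambda))$ for $\mu_0$ and exponentially small error for $c_0$, with absolute constants. The value of $c_0$ affects only the length of an initial search. Corollary~\ref{cor:Unbounded} covers a class of unbounded spectra.
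\item Basic questions: Theorem~\ref{thm:Holder} attains $N^{-2}$ with the same questions as \cite[Theorem 6.3]{CCJ}, under a weaker H\"older condition. An extension to H\"older spectra was conjectured in \cite[Remark 6.2]{CCJ}. Theorem~\ref{thm:Basic} attains $N^{-1}\ln N$ with no continuity assumption.
\item Lower bounds: Theorems~\ref{thm:Lower} and~\ref{thm:LowerBasic} match every entry of the table. Corollary~\ref{cor:Complexity} gives the number of questions needed, up to absolute constants, jointly in the accuracy, the bound $\lambda$, and the range of $c_0$.
\end{itemize}

The designs rest on one observation. If the client's weighting of probabilities is known on a suitable subinterval, then this subinterval can serve as a ruler for a larger interval, at one question per comparison. We find nested intervals on which the weighting becomes linear geometrically fast, and then work outward from the smallest one. Errors add rather than multiply from one interval to the next, and the costs form a geometric series.

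Section~\ref{sec:Pre} describes the model and Section~\ref{sec:Aux} develops the tools. Sections~\ref{sec:Rate} and~\ref{sec:Basic} contain the upper bounds, and Section~\ref{sec:Lower} the lower bounds. Sections~\ref{sec:Future} and~\ref{sec:Conclusion} discuss limitations and conclude. Appendix~\ref{sec:Related} reviews related work, and Appendix~\ref{sec:Proofs} contains the proofs not given in the main text.

\section{Preliminaries}\label{sec:Pre}

\paragraph{Main goal.} We work in the static model of \cite{CCJ}. We seek questionnaires after which all risk aversions that explain the answers are close to one another.

\paragraph{Notations.} We write $\logit t=\ln\frac{t}{1-t}$, $\|\cdot\|$ for the supremum norm, $\id$ for the identity on $[0,1]$, and $|R|$ for the length of an interval $R$. The relation $A\lesssim B$ means $A\le KB$ for an absolute constant $K$. Derivatives of concave functions are right derivatives unless indicated otherwise.

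\paragraph{Spectral risk measures.} A probability measure $\mu$ on $[0,1]$ with $\mu(\{1\})=0$ defines a spectrum and a risk measure \cite{Acerbi},
\[
\sigma_\mu(\alpha):=\int_{[0,\alpha]}\frac{\mu(\mathrm{d}r)}{1-r},\qquad
\rho_\mu(Z):=\int_0^1\sigma_\mu(\alpha)F_Z^{-1}(\alpha)\dif\alpha .
\]
Its \emph{distortion} is $h_\mu(p):=\int_{1-p}^1\sigma_\mu(\alpha)\dif\alpha$. We measure errors by
\[
\U(\mu,\hat\mu):=\|h_\mu-h_{\hat\mu}\|,
\]
which is the distance used in \cite{CCJ}; see Proposition 3.1 there. For $\lambda>1$, let $\cP_\lambda$ consist of the $\mu$ with $\sigma_\mu(1)<\lambda$. Let $\cP_{\lambda,\lambda'}$ consist of the $\mu\in\cP_\lambda$ whose spectrum is $\lambda'$-Lipschitz. Throughout,
\[
L:=1+\ln(2\lambda).
\]
Let $\cH_\Lambda$ be the set of concave, nondecreasing, $\Lambda$-Lipschitz functions $f$ on $[0,1]$ with $f(0)=0$ and $f(1)=1$. If $\mu\in\cP_\lambda$, then $h_\mu\in\cH_\lambda$. Conversely, every $f\in\cH_\lambda$ with $f'(0)<\lambda$ is the distortion of some $\mu\in\cP_\lambda$. To see this, take $\mu(\mathrm{d}\alpha)=(1-\alpha)\dif\sigma(\alpha)$, where $\sigma(\alpha)=f'((1-\alpha)-)$ and $\sigma(0-)=0$.

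\paragraph{Risk aversion modeling.} The states $x_0,x_1,x_2$ have costs $0,c,1$ with $c\in(0,1)$. A risk aversion is a pair $(c,\mu)$, and the client's pair is $(c_0,\mu_0)$. For $0\le a\le b\le1$, the lottery with probabilities $(1-b,\,b-a,\,a)$ has risk
\begin{equation}\label{eq:Risk}
(1-c)\,h_\mu(a)+c\,h_\mu(b).
\end{equation}

\paragraph{Interactive questioning.} A question is a pair of lotteries. The client selects one of least risk, and may break ties arbitrarily. Our upper bounds use only the questions
\[
Q(a,m,b):=\bordermatrix{~&\text{A}&\text{B}\cr x_0&1-b&1-m\cr x_1&b-a&0\cr x_2&a&m\cr},\qquad 0\le a\le b\le1,\quad m\in[0,1].
\]
By \eqref{eq:Risk}, the answer \emph{compares} $h_\mu(m)$ with $(1-c)h_\mu(a)+c\,h_\mu(b)$, meaning that it reveals a valid weak inequality between them. The \emph{basic} questions are $G_{p,q}:=Q(0,q,p)$.

A \emph{design} is a deterministic rule that selects each question from the preceding history. A risk aversion is \emph{consistent} with a history if every recorded choice is optimal for it. A consistent risk aversion could itself have produced that history. Hence any conclusion of a procedure that is valid for all clients in a class holds for every consistent member of the class. We use this fact repeatedly.

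\section{Auxiliary quantities}\label{sec:Aux}

In this section and in the proofs of the upper bounds, we drop the subscript from the client's pair $(c,\mu)\in(0,1)\times\cP_\lambda$. We write $h=h_\mu$, $\theta=\logit c$, and $\nu([a,b])=h(b)-h(a)$. The results of this section are proved in Sections~\ref{pf:Test}--\ref{pf:Chain}.

\subsection{Shape of an interval}

For $R=[a,b]$ with $\nu(R)>0$, put $R(t):=a+t(b-a)$. The \emph{shape}, \emph{mean slope} and \emph{nonlinearity} of $R$ are
\[
h_R(t):=\frac{\nu([a,R(t)])}{\nu(R)},\qquad s(R):=\frac{\nu(R)}{|R|},\qquad \omega(R):=\ln\frac{h'(a+)}{h'(b-)}\in[0,\infty].
\]
By concavity, $\sum_i\omega(S_i)\le\omega(R)$ for subintervals $S_i$ of $R$ with disjoint interiors. For $w>0$, let $\cF_w:=\{f\in\cH_{e^w}:f'\ge1-w\text{ on }[0,1)\}$. Then
\begin{equation}\label{eq:Flat}
\omega(R)\le w\quad\Longrightarrow\quad h_R\in\cF_w\quad\Longrightarrow\quad\|h_R-\id\|\le w .
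\end{equation}
The first implication uses $h_R'(1-)\le1\le h_R'(0)$. The second uses $t\le h_R(t)\le1-(1-w)(1-t)$.

There is a unique $t_R\in(0,c]$ with $h_R(t_R)=c$, and the question $Q(a,R(t),b)$ compares $t$ with $t_R$. Define
\[
D(R):=\theta-\logit t_R=\ln\frac{c/t_R}{(1-c)/(1-t_R)}\in[0,\omega(R)].
\]
We call $R$ \emph{$W$-tame} if $h_R'(0)\le e^W$ and $D(R)\le W$. This holds in particular when $\omega(R)\le W$. All our designs begin with the following search.

\begin{lemma}\label{lem:Initial}
With $\lesssim L+\ln(2+|\theta|)$ basic questions, the learner can find an interval of length $L$ that contains $\theta$.
\end{lemma}

\subsection{Splits}

A \emph{$\delta$-split} of $R=[a,b]$ is a division into \emph{children} $R^-=[a,m]$ and $R^+=[m,b]$ such that
\begin{equation}\label{eq:Split}
\Big|\ln\frac{\nu(R^-)}{\nu(R^+)}-\theta\Big|\le\delta .
\end{equation}
Both $\ln z$ and $\ln(1-z)$ are $1$-Lipschitz functions of $\logit z$, so \eqref{eq:Split} implies
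\begin{equation}\label{eq:Mass}
\frac{\nu(R^-)}{c\,\nu(R)},\ \ \frac{\nu(R^+)}{(1-c)\,\nu(R)}\ \in[e^{-\delta},e^{\delta}].
\end{equation}

\begin{lemma}\label{lem:Split}
Let $R=[a,b]$ be $W$-tame and $0<\delta\le W$. Suppose an interval of length $W$ containing $\theta$ is known. Then $\lceil\log_2(2We^{2W}/\delta)\rceil$ questions of the form $Q(a,\cdot,b)$ produce a $\delta$-split with $|R^-|\le c|R|$ and $\omega(R^-)\le2W$.
\end{lemma}

Splits allow the learner to locate nearly linear pieces of $h$ without knowing $c$.

\begin{lemma}\label{lem:Descent}
Let $\omega(R)\le w$ and $0<\delta\le w/16$. By making $23$ $\delta$-splits, first of $R$ and then of subintervals of $R$, the learner can find a fifth-generation descendant $S$ of $R$ with $\omega(S)\le w/2$.
\end{lemma}

\subsection{Tests and approximations}

An \emph{$\eta$-approximation} of $f$ is a continuous $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$, $\phi(1)=1$ and $\|\phi-f\|\le\eta$. An \emph{$\eta$-test} of $f$ at $(t,z)\in[0,1]^2$ returns a true statement among ``$f(t)\ge z-\eta$'' and ``$f(t)\le z+\eta$''.

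\begin{lemma}\label{lem:Test}
Let $w>0$, $\eta\ge0$ and $0<\eps\le\frac12$. An $(\eta+\eps)$-approximation of an unknown $f\in\cF_w$ can be obtained from
\[
\lesssim\Big(1+\frac\eta\eps\Big)\Big(\sqrt{\frac w\eps}+w\ln\frac1\eps\Big)
\]
adaptively chosen $\eta$-tests.
\end{lemma}

The coefficient of $\eta$ in the error $\eta+\eps$ is exactly one. This is what allows the lemma to be iterated.

\begin{proposition}\label{prop:Chain}
Let $W\ge1$, $0<\gamma<1$ and $0<\eps\le\frac12$. Let $n$ be the least integer with $W\gamma^n\le\eps$, and let $\delta\le\eps\gamma^n$. Suppose the learner knows intervals $R_0,\dots,R_n$ such that each $R_{k+1}$ is a child in a $\delta$-split of $R_k$, and $h_{R_k}\in\cF_{W\gamma^{2k}}$ for all $k$. Then a $\frac{3\eps}{1-\gamma}$-approximation of $h_{R_0}$ can be obtained from
\[
\lesssim(1-\gamma)^{-2}\Big(\sqrt{\frac W\eps}+W\ln\frac1\eps\Big)
\]
questions. These questions are basic if every $R_k$ has left endpoint $0$.
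\end{proposition}

\section{Convergence rate with design}\label{sec:Rate}

Our main result requires only a bound on the spectrum.

\begin{assumption}\label{as:Bound}
$(c_0,\mu_0)\in(0,1)\times\cP_\lambda$ for a known $\lambda>1$.
\end{assumption}

\begin{theorem}\label{thm:Main}
There are an absolute constant $K$ and, for each $\lambda>1$, a design with the following property. Suppose Assumption~\ref{as:Bound} holds and
\[
N\ge K\big(L^{3/2}+\ln(2+|\logit c_0|)\big).
\]
Then every $(\hat c,\hat\mu)\in(0,1)\times\cP_\lambda$ that is consistent with the first $N$ rounds satisfies
\[
|c_0-\hat c|\le e^{-N/K}\qquad\text{and}\qquad\U(\mu_0,\hat\mu)\le\frac{KL}{N^2}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:Initial}, and then alternate between the two procedures of Proposition~\ref{prop:Main} below. If $K$ is large, each receives at least $N/4$ of the first $N$ rounds. Procedure (a) then completes $i\gtrsim N$ steps. This gives the first bound, because $c$ is a $1$-Lipschitz function of $\theta$ and $N\ge KL$.

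Run procedure (b) successively with $\eps_i=4^{-i}\min\{10^{-4},L^{-2}\}$ for $i=0,1,\dots$. The runs $0,\dots,i$ together take $\lesssim\sqrt{L/\eps_i}$ rounds. Since $\sqrt{L/\eps_0}\lesssim L^{3/2}$, run $0$ is completed. If run $i$ is the last one completed, then $N\lesssim\sqrt{L/\eps_{i+1}}$. Thus $\eps_i\lesssim L/N^2$, which gives the second bound.
\end{proof}

The next proposition is proved in Section~\ref{pf:Main}.

\begin{proposition}\label{prop:Main}
Suppose Assumption~\ref{as:Bound} holds and an interval of length $L$ containing $\theta=\logit c_0$ has been found by Lemma~\ref{lem:Initial}.
\begin{itemize}
\item[(a)] There is a procedure whose first $i$ steps use $\lesssim L+i$ questions and confine $\theta$ to an interval of length $3L2^{-i}$.
\item[(b)] For $0<\eps\le\min\{10^{-4},L^{-2}\}$, there is a procedure with $\lesssim\sqrt{L/\eps}$ questions after which every consistent $(\hat c,\hat\mu)\in(0,1)\times\cP_\lambda$ satisfies $\U(\mu_0,\hat\mu)\lesssim\eps$.
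\end{itemize}
\end{proposition}

At the price of a logarithm, the theorem extends to unbounded spectra such as those with $h_\mu(p)=p^\beta$.

\begin{corollary}\label{cor:Unbounded}
Fix $A\ge1$ and $\beta\in(0,1]$, and consider the class of pairs $(c,\mu)$ with $h_\mu(p)\le Ap^\beta$ for all $p$. There are a constant $K=K(A,\beta)$ and, for each $N$, a design with the following property. If the client is in the class and $N\ge K\ln(2+|\logit c_0|)$, then every member of the class consistent with $N$ rounds satisfies $|c_0-\hat c|+\U(\mu_0,\hat\mu)\le KN^{-2}\ln N$.
\end{corollary}

\begin{proof}
Let $N\ge2$, $a=(AN^2)^{-1/\beta}$ and $P=[a,1]$. Every distortion $h$ in the class has $h(a)\le N^{-2}$, and hence $h_P'(0)\le h(a)/(a(1-h(a)))<1/a$. The pair $(c,h)$ answers $Q(P(x),P(y),P(z))$ as $(c,h_P)$ answers $Q(x,y,z)$. Apply Theorem~\ref{thm:Main} to $(c,h_P)$ with $\lambda=1/a$, so that $L=O(\ln N)$. It remains to note that $h\le N^{-2}$ on $[0,a]$ and that $|h(P(t))-h_P(t)|\le N^{-2}$.
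\end{proof}

\section{Convergence rate with basic questions}\label{sec:Basic}

We now allow only the questions $G_{p,q}$. For $\lambda'>0$ and $\beta\in(0,1]$, let
\[
\cP^\beta_{\lambda,\lambda'}:=\big\{\mu\in\cP_\lambda:\ \sigma_\mu(1)-\sigma_\mu(1-p)\le\lambda'p^\beta\text{ for all }p\in[0,1]\big\}.
\]
This class contains $\cP_{\lambda,\lambda'}$, and its spectra may have jumps. The next theorem therefore strengthens \cite[Theorem 6.3]{CCJ} in both hypothesis and conclusion.

\begin{theorem}\label{thm:Holder}
There is a design of basic questions, depending only on $(\lambda,\lambda',\beta)$, with the following property. Let $\mu_0\in\cP^\beta_{\lambda,\lambda'}$ and $|\logit c_0|\le T$. Then every $(\hat c,\hat\mu)\in(0,1)\times\cP^\beta_{\lambda,\lambda'}$ consistent with the first $N$ rounds satisfies
\[
|c_0-\hat c|\le Ke^{-N/K}\qquad\text{and}\qquad\U(\mu_0,\hat\mu)\le KN^{-2},
\]
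where $K$ depends only on $(\lambda,\lambda',\beta,T)$.
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ may depend on $(\lambda,\lambda',\beta,T)$. Lemma~\ref{lem:Initial} provides $\bar c\ge c$ with $|\logit\bar c|\le T+L$. Since $s([0,b])\ge1$, we have $h_{[0,b]}'(0)\le\lambda$ and $D([0,b])\le\ln\frac{\lambda}{1-c}$. Consequently,
\begin{equation}\label{eq:Tame0}
\text{every interval $[0,b]$ with $b>0$ is $\Big(L+\ln\frac1{1-\bar c}\Big)$-tame.}
\end{equation}

Fix $\eps\le\frac12$. Set $W=\max\{1,\lambda'\}$ and $\gamma=\bar c^{\,\beta/2}$, take $n$ as in Proposition~\ref{prop:Chain}, and let $\delta=\eps\gamma^n$. Starting from $R_0=[0,1]$, use Lemma~\ref{lem:Split} to construct $R_{k+1}=R_k^-$ for $k<n$. This takes $O(\ln^2\frac1\eps)$ basic questions and gives $|R_k|\le\bar c^{\,k}$. On $R_k$, the slope $h'$ varies by at most $\lambda'\bar c^{\,k\beta}\le W\gamma^{2k}$ and has mean at least $1$. Hence $|h_{R_k}'-1|\le W\gamma^{2k}$, so $h_{R_k}\in\cF_{W\gamma^{2k}}$. Proposition~\ref{prop:Chain} yields an $O(\eps)$-approximation of $h$ from $O(\eps^{-1/2})$ basic questions in total.

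For the cost we follow \cite[Remark 6.7]{CCJ}. Given $\xi\le\frac12$, choose $b\in(0,1]$ with $\lambda'b^\beta\le\xi$. Then $D([0,b])\le\omega([0,b])\le2\xi$. Bisection on $\logit t_{[0,b]}$ thus locates $\theta$ within $3\xi$ using $O(\ln\frac1\xi)$ questions.

To finish, run the first procedure with $\eps=4^{-i}$ and the second with $\xi=2^{-2^i}$, for $i=1,2,\dots$, in alternate rounds.
\end{proof}

Without the H\"older condition, the shapes $h_{[0,b]}$ can approach $\id$ very slowly as $b\downarrow0$, and the rate changes. The proof of the following theorem is in Section~\ref{pf:Basic}.

\begin{theorem}\label{thm:Basic}
There is a design of basic questions, depending only on $\lambda$, with the following property. Suppose Assumption~\ref{as:Bound} holds and $|\logit c_0|\le T$. Then every $(\hat c,\hat\mu)\in(0,1)\times\cP_\lambda$ consistent with the first $N\ge2$ rounds satisfies
\[
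|c_0-\hat c|+\U(\mu_0,\hat\mu)\le K\,\frac{\ln N}{N},
\]
where $K$ depends only on $(\lambda,T)$.
\end{theorem}

\section{Lower bounds on the convergence rate}\label{sec:Lower}

Let $\Theta$ be a class of risk aversions. The error of a design after $N$ rounds is the supremum of $\U(\mu,\hat\mu)$ over all $(c,\mu),(\hat c,\hat\mu)\in\Theta$ that are consistent with a common history of that design. Let $\cE_N(\Theta)$ be the infimum of this error over all designs, with arbitrary pairs of lotteries allowed. Let $\cE_N^{\rm basic}(\Theta)$ be the infimum over designs of basic questions. Finally, put
\[
\Theta_{\lambda,T}:=\{c:|\logit c|\le T\}\times\cP_\lambda .
\]
The two theorems below are proved in Sections~\ref{pf:Lower} and~\ref{pf:LowerBasic}.

\begin{theorem}\label{thm:Lower}
Let $c\in(0,1)$, $\lambda>1$ and $\lambda'>0$.
\begin{itemize}
\item[(a)] If $N\ge\ln\lambda$, then $\cE_N(\{c\}\times\cP_\lambda)\ge\dfrac{\ln\lambda}{16(N+1)^2}$.
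\item[(b)] For all $N$, $\cE_N(\{c\}\times\cP_{\lambda,\lambda'})\ge\dfrac{\zeta}{16(N+1)^2}$, where $\zeta=\min\{1,\frac{\lambda-1}2,\frac{\lambda'}3\}$.
\item[(c)] If $\lambda\ge2$ and $2^{N+1}\le T$, then $\cE_N(\Theta_{\lambda,T})\ge\frac18$.
\end{itemize}
\end{theorem}

Thus knowing the cost would not improve the rate in Theorem~\ref{thm:Main}, and the term $\ln(2+|\logit c_0|)$ there is necessary.

\begin{corollary}\label{cor:Complexity}
There is an absolute constant $\eps_*>0$ such that, for $\lambda\ge2$, $T\ge2$ and $0<\eps\le\eps_*(\ln\lambda)^{-2}$, the least $N$ with $\cE_N(\Theta_{\lambda,T})\le\eps$ lies between two absolute positive multiples of
\[
\sqrt{\frac{\ln\lambda}{\eps}}+\ln T .
\]
\end{corollary}

\begin{proof}
In this range $L\lesssim\ln\lambda$ and $L^{3/2}\lesssim\sqrt{\ln\lambda/\eps}$, so Theorem~\ref{thm:Main} gives the upper bound. For the lower bound, note that $\cE_N$ is nonincreasing in $N$. For small $\eps_*$, Theorem~\ref{thm:Lower}(a) shows that $\lfloor\frac18\sqrt{\ln\lambda/\eps}\rfloor$ rounds are too few. Part (c) forces $N>\log_2T-1$.
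\end{proof}

The last result shows that the logarithm in Theorem~\ref{thm:Basic} cannot be removed, even when the cost is known.

\begin{theorem}\label{thm:LowerBasic}
For every $c\in(0,1)$ and $\lambda>1$, there is $K=K(c,\lambda)$ such that
\[
\cE^{\rm basic}_N(\{c\}\times\cP_\lambda)\ge\frac{\ln N}{KN}\qquad\text{for all }N\ge K .
\]
\end{theorem}

\section{Discussion on potential future works}\label{sec:Future}

\subsection{Imprecise answers}
Like \cite[Theorem 6.3]{CCJ}, our results assume exact answers and arbitrarily fine probabilities. The designs compare lotteries that differ very little, and we have not optimized the constants. We therefore make no claim about short questionnaires given to human clients. It would be useful to know the optimal rate when mistakes become likely near indifference.

\subsection{Randomized designs and unbounded spectra}
We prove Theorem~\ref{thm:LowerBasic} only for deterministic designs, and do not settle whether randomization helps with basic questions. We also do not claim that the logarithm in Corollary~\ref{cor:Unbounded} is necessary.

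\section{Concluding Remarks}\label{sec:Conclusion}

In the three-state model, a bounded risk spectrum can be elicited at the rate $N^{-2}$ together with an unknown cost, and no design achieves a better order. Basic questions attain this rate when the spectrum is H\"older at its upper endpoint. Over all bounded spectra their optimal rate is $N^{-1}\ln N$. Adding a common chance of the worst outcome to both options restores the rate $N^{-2}$.

\appendix

\section{Related works}\label{sec:Related}

The model, the distance $\U$ and the questions $G_{p,q}$ come from \cite{CCJ}. That paper estimates the indifference curve $g$, defined by $h(g(p))=c\,h(p)$, on a uniform grid. It then recovers $h$ by iterating $g$ toward $0$, where $h$ is nearly linear. The relation between $g$ and $h$ is Schr\"oder's equation, and the iteration is the classical linearization of Koenigs; see \cite{KCG}. Our nested intervals are an adaptive form of this idea in which the limit point is free to move.

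Nonparametric measurement of probability weighting is well established in decision theory \cite{Abd00,BP}, and \cite{Abd02} characterizes rank-dependent utility through probability trade-offs. The questions $Q(a,m,b)$ with $c=\frac12$ are those of the midweight method \cite{KW}. That method first adjusts the outcomes so that the middle one is a utility midpoint. In the present model the outcomes are fixed and $c$ is unknown.

Among recent works, \cite{LLW} identifies a distortion riskmetric from a finite list at an exponential rate and allows noisy answers. By Theorem~\ref{thm:Lower}, no such rate is possible for our classes. The polyhedral method of \cite{WLX} has error bounds under expected utility. The method of \cite{ZDX} elicits value and distortion functions jointly, using questions in which the monetary outcomes vary.

The exponent $2$ is familiar from the approximation of convex functions. It reflects the entropy estimate of \cite{Bron}, and parts (a) and (b) of Theorem~\ref{thm:Lower} are standard packing arguments of that kind. The sandwich algorithm \cite{Rote} attains error $O(N^{-2})$ from exact values and derivatives. The rule used in Lemma~\ref{lem:Test}, which halves the widest gap between two envelopes, is of the utility-split type \cite{AD,CLX}, and we do not claim it as new. These methods have direct access to values of the unknown function, or to thresholds on them. Here that access has to be built from the client's answers, which is the purpose of Lemma~\ref{lem:Descent} and Proposition~\ref{prop:Chain}.

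\section{Proofs}\label{sec:Proofs}

\subsection{Proof of Lemma~\ref{lem:Test}}\label{pf:Test}

\textbf{Case 1, $w\ge1$.} Here $\cF_w=\cH_\Lambda$ with $\Lambda=e^w$. Let $\cV$ be the set of members of $\cH_\Lambda$ that satisfy all statements returned so far. It contains $f$. Its pointwise supremum $\overline f$ and infimum $\underline f$ are $\Lambda$-Lipschitz. Put $E:=\overline f-\underline f-2\eta$.

While $\max E>2\eps$, test at a maximizer $t$ of $E$ with $z=\frac12(\overline f(t)+\underline f(t))$. Either outcome reduces $E(t)$ to at most half its value, and $E$ never increases anywhere. At termination, $\frac12(\overline f+\underline f)$ is an $(\eta+\eps)$-approximation of $f$.

To count the tests, fix $x=(3/4)^i>2\eps$ with $i\ge0$. Consider the phase during which $\max E\in(\frac34x,x]$. In this phase every $g\in\cV$ satisfies $\|g-f\|\le\Delta:=x+2\eta$. Extend each function in $\cH_\Lambda$ by $\Lambda t$ for $t<0$ and by $1$ for $t>1$. This preserves concavity and the bound $\Delta$.

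Let $r\in(0,\frac12]$ and $u=u(t):=r(t+1/\Lambda)$. Comparing $g'(t)$ with the difference quotients of $g$ on $[t-u,t]$ and $[t,t+u]$ gives
\[
f'(t+u)-\frac{2\Delta}u\le g'(t)\le f'(t-u)+\frac{2\Delta}u .
\]
Hence any $g_1,g_2\in\cV$ satisfy
\[
|g_1'(t)-g_2'(t)|\le B(t):=f'(t-u(t))-f'(t+u(t))+\frac{4\Delta}{u(t)} .
\]
Since $\overline f-\underline f=\sup_{g_1,g_2\in\cV}(g_1-g_2)$, throughout the phase we have
\begin{equation}\label{eq:Modulus}
|E(t_2)-E(t_1)|\le\Big|\int_{t_1}^{t_2}B(t)\dif t\Big|,\qquad t_1,t_2\in[0,1].
\end{equation}
The maps $t\mapsto t\pm u(t)$ are affine with slopes $1\pm r$. Also $f(-r/\Lambda)=-r$ and $f(r/\Lambda)\le r$. Therefore
\[
\int_0^1B(t)\dif t\le\frac{1+r}{1-r}-\frac{1-r}{1+r}+\frac{4\Delta}r\ln(1+\Lambda)\le6r+\frac{8\Delta w}r .
\]
With $r=\min\{\frac12,\sqrt{\Delta w}\}$, this is $\lesssim\sqrt{\Delta w}+\Delta w$.

Suppose $t_1$ and later $t_2$ are tested in the phase. Just before the test at $t_2$, we have $E(t_1)\le x/2$ and $E(t_2)>3x/4$. By \eqref{eq:Modulus}, the integral of $B$ between these points exceeds $x/4$. Since $\Delta\le(1+\eta/\eps)x$, the number of tests in the phase is at most
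\[
1+\frac4x\int_0^1B(t)\dif t\lesssim\Big(1+\frac\eta\eps\Big)\Big(\sqrt{\frac wx}+w\Big).
\]
Summing over the phases proves the claim.

\textbf{Case 2, $w<1$.} If $\eps\ge w$, return $\id$, which is within $w$ of $f$ as in \eqref{eq:Flat}. Otherwise write $f=(1-w)\,\id+w\tilde f$. Then $0\le\tilde f'\le(e^w-1+w)/w\le e$, so $\tilde f\in\cF_1$. An $\eta$-test of $f$ at $(t,(1-w)t+wz)$ is an $(\eta/w)$-test of $\tilde f$ at $(t,z)$. Apply Case 1 to $\tilde f$ with parameters $\eta/w$ and $\eps/(2w)$, and use $\ln(2w/\eps)\lesssim\sqrt{w/\eps}$. \qed

\subsection{Proofs of Lemmas~\ref{lem:Initial}, \ref{lem:Split} and~\ref{lem:Descent}}

\begin{proof}[Proof of Lemma~\ref{lem:Initial}]
Let $b=1/(2\lambda)$. Then $h(b)\le\frac12$, so $h'(b-)\ge\frac{1-h(b)}{1-b}\ge\frac12$. Thus
\begin{equation}\label{eq:Start}
0\le D([0,b])\le\omega([0,b])\le\ln(2\lambda).
\end{equation}
A doubling search followed by bisection confines $\logit t_{[0,b]}$ to an interval of length $1$. It uses $\lesssim\ln(2+|\logit t_{[0,b]}|)$ basic questions. Both claims now follow from \eqref{eq:Start}.
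\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Split}]
The number $\logit t_R=\theta-D(R)$ lies in a known interval of length $2W$. Bisect this interval down to length at most $\delta e^{-2W}$, and let $\logit t$ be its left endpoint. Then $t\le t_R\le c$. We split $R$ at $R(t)$.

For $0<x\le t_R$, concavity and $c/t_R\ge1$ give
\begin{equation}\label{eq:Slope}
h_R'(x-)\ge\frac{1-h_R(x)}{1-x}\ge\frac{1-c}{1-t_R}\ge e^{-D(R)}\ge e^{-W}.
\end{equation}
Together with $h_R'(0)\le e^W$, this shows $\omega(R^-)\le2W$. Moreover, for almost every such $x$,
\[
\frac{\mathrm{d}\logit h_R(x)}{\mathrm{d}\logit x}=h_R'(x)\cdot\frac{x}{h_R(x)}\cdot\frac{1-x}{1-h_R(x)}\le e^W\cdot1\cdot e^W,
\]
again by \eqref{eq:Slope}. Hence $0\le\theta-\logit h_R(t)\le\delta$, which is \eqref{eq:Split}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Descent}]
For an interval $I$ that has been split, put
\[
\ell(I):=\ln\frac{|I^-|}{|I^+|},\qquad d(I):=\ln\frac{s(I^-)}{s(I^+)} .
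\]
The learner observes $\ell(I)$. By concavity and \eqref{eq:Split},
\begin{equation}\label{eq:Observe}
0\le d(I)\le\omega(I)\qquad\text{and}\qquad|d(I)+\ell(I)-\theta|\le\delta .
\end{equation}
Use seven splits to obtain the eight third-generation descendants of $R$. For each such descendant $I$, split $I$ and then $I^+$. This makes $23$ splits in all.

One of the eight intervals has $\omega(I)\le w/8$, and therefore $d(I)+d(I^+)\le w/4$. Select the interval $I$ that maximizes $\ell(I)+\ell(I^+)$. By \eqref{eq:Observe}, it satisfies $d(I)+d(I^+)\le w/4+4\delta\le w/2$. The interval $S:=(I^+)^-$ lies between $I^-$ and $(I^+)^+$, and $s(I^+)\le s(S)$. Consequently,
\[
\omega(S)\le\ln\frac{s(I^-)}{s((I^+)^+)}=d(I)+\ln\frac{s(I^+)}{s((I^+)^+)}\le d(I)+d(I^+)\le\frac w2 . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:Chain}}\label{pf:Chain}

\textbf{Step 1.} Let $S$ be a child in a $\delta$-split of $R=[a,b]$ with $\delta\le1$, and let $\phi$ be a known $\eta$-approximation of $h_S$. We show that one question implements an $(\eta+2\delta)$-test of $h_R$ at any $(t,z)$. Choose $u$ with $\phi(u)=z$.

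If $S=R^-$, ask $Q(a,S(u),R(t))$. The answer compares $\nu(S)h_S(u)$ with $c\,\nu(R)h_R(t)$. By \eqref{eq:Mass}, it therefore compares $h_R(t)$ with $\kappa h_S(u)$ for some $\kappa$ with $|\kappa-1|\le2\delta$. The latter number is within $\eta+2\delta$ of $z$.

If $S=R^+$, ask $Q(R(t),S(u),b)$. The answer compares $\nu(S)(1-h_S(u))$ with $(1-c)\nu(R)(1-h_R(t))$. In the same way, it compares $1-h_R(t)$ with a number within $\eta+2\delta$ of $1-z$.

\textbf{Step 2.} Put $\eps_k=\eps\gamma^k$. By \eqref{eq:Flat} and the choice of $n$, the identity is an $\eta_n$-approximation of $h_{R_n}$ with $\eta_n:=\eps_n$. For $k=n-1,\dots,0$, Step 1 and Lemma~\ref{lem:Test} turn an $\eta_{k+1}$-approximation of $h_{R_{k+1}}$ into an $\eta_k$-approximation of $h_{R_k}$, where
\[
\eta_k:=\eta_{k+1}+2\delta+\eps_k\le\eta_{k+1}+3\eps_k .
\]
By induction, $\eta_k\le3\eps_k/(1-\gamma)$. The number of questions at level $k$ is therefore
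\[
\lesssim\frac1{1-\gamma}\Big(\sqrt{\frac{W\gamma^{2k}}{\eps_k}}+W\gamma^{2k}\ln\frac1{\eps_k}\Big)
\lesssim\frac{\gamma^{k/2}}{1-\gamma}\Big(\sqrt{\frac W\eps}+W\ln\frac1\eps\Big).
\]
Summing over $k$ gives the stated count. If every $R_k$ starts at $0$, only the case $S=R^-$ with $a=0$ occurs, so all questions are basic. \qed

\subsection{Proof of Proposition~\ref{prop:Main}}\label{pf:Main}

\begin{proof}[Proof of (a)]
We maintain a number $w$, an interval $R$ with $\omega(R)\le w$, and an interval of length $3w$ containing $\theta$. By \eqref{eq:Start}, we may start with $w=L$ and $R=[0,1/(2\lambda)]$.

One step applies Lemma~\ref{lem:Descent} with $\delta=w/16$. Every subinterval of $R$ is $3w$-tame, so by Lemma~\ref{lem:Split} each split takes $\lceil\log_2(96e^{6w})\rceil\lesssim1+w$ questions. By \eqref{eq:Observe}, the split of $R$ shows that $\theta\in[\ell(R)-\delta,\ \ell(R)+w+\delta]$. This interval has length less than $3w/2$. We can thus continue with $w/2$ in place of $w$. The first $i$ steps take $\lesssim\sum_{j<i}(1+L2^{-j})\lesssim L+i$ questions.
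\end{proof}

Part (b) needs two more lemmas. The first learns the shape of a tame interval.

\begin{lemma}\label{lem:Tame}
Let $R$ be $W$-tame with $W\ge1$, and suppose an interval of length $W$ containing $\theta$ is known. For $0<\eps\le\frac12$, an $\eps$-approximation of $h_R$ can be obtained from $\lesssim\sqrt{W/\eps}+W\ln^2(W/\eps)$ questions.
\end{lemma}

\begin{proof}
Put $\gamma=2^{-1/10}$, $\eps'=(1-\gamma)\eps/3$ and $w_k=4W\gamma^{2k}$. Let $n$ be the least integer with $4W\gamma^n\le\eps'$, and let $\delta=w_n/32\le\eps'\gamma^n$.

Split $R_0=R$ by Lemma~\ref{lem:Split} and set $R_1=R_0^-$, so that $\omega(R_1)\le2W$. For $i=0,1,\dots$, as long as $1+5i<n$, apply Lemma~\ref{lem:Descent} to $R_{1+5i}$ with $w=2W2^{-i}$. This is permitted because $w\ge w_n/2=16\delta$, and it extends the chain by five generations. For $1\le k\le n$ we obtain
\[
\omega(R_k)\le2W2^{-\lfloor(k-1)/5\rfloor}\le w_k .
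\]
Also $h_{R_0}\in\cH_{e^W}\subset\cF_{w_0}$.

All intervals that were split are $2W$-tame. The construction therefore takes $\lesssim n(W+\ln\frac W\delta)\lesssim W\ln^2(W/\eps)$ questions. Now apply Proposition~\ref{prop:Chain} with $4W$ and $\eps'$ in place of $W$ and $\eps$.
\end{proof}

By \eqref{eq:Tame0}, Lemma~\ref{lem:Tame} with $R=[0,1]$ already gives the rate $N^{-2}$, with a constant that grows as $c\to1$. To remove this dependence, we cover most of the mass by overlapping tame intervals.

\begin{lemma}\label{lem:Trim}
Let $P=[a,1]$ satisfy $h_P'(0)\le e^V$ with $V\ge1$. Suppose $\theta\in[\underline\theta,\underline\theta+V]$ for a known $\underline\theta$. With $\lesssim V$ questions, the learner can find a $(2V+3)$-tame interval $R=[a,b]$ with $\nu(R)\ge0.9\,\nu(P)$.
\end{lemma}

\begin{proof}
Rescaling the questions replaces $h$ by $h_P$, so we may assume $P=[0,1]$. For $b\in(0,1]$, one question compares $\logit t_{[0,b]}$ with $\underline\theta-V-3$. It certifies either $D([0,b])\le2V+3$ or $D([0,b])\ge V+3$. Label $b$ \emph{near} in the first case and \emph{far} in the second. If $b$ is far, the mean slope of $h$ on $[bt_{[0,b]},b]$ is at most $e^Ve^{-V-3}<\frac1{20}$. Concavity then gives $h(b)\ge\frac{19}{20}$.

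If $1$ is near, take $b=1$. Otherwise bisect $[0,1]$, keeping the right endpoint far and the left endpoint either near or equal to $0$. Stop when the length is at most $e^{-V}/20$. The left endpoint $b$ then has $h(b)\ge0.9$, so it is nonzero and hence near. In both cases $h_{[0,b]}'(0)\le h'(0)\le e^V$.
\end{proof}

\begin{proof}[Proof of (b)]
\textbf{Step 1, the procedure.} Let $J$ be the least integer with $0.56^J\le\eps$, and put $\eps_j=\eps(5/4)^j$. Since $(5/4)^2<1/0.56$, we have $\eps_j\le\sqrt\eps\le0.01$ for $j<J$.

Start from $a_0=0$ and write $P_j=[a_j,1]$. For $j=0,\dots,J-1$, do the following.
\begin{itemize}
\item Apply Lemma~\ref{lem:Trim} to $P_j$ with $V=L+j$, obtaining $R_j=[a_j,b_j]$.
\item Use Lemma~\ref{lem:Tame} to obtain an $\eps_j$-approximation $\phi_j$ of $h_{R_j}$.
\item Set $a_{j+1}=R_j(t)$, where $\phi_j(t)=\frac12$.
\end{itemize}
Each of $[a_j,a_{j+1}]$ and $[a_{j+1},b_j]$ carries between $0.49$ and $0.51$ of the mass of $R_j$. Since $\nu(R_j)\ge0.9\,\nu(P_j)$,
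\begin{equation}\label{eq:Decay}
0.49\le\frac{\nu(P_{j+1})}{\nu(P_j)}\le0.56 .
\end{equation}
Inductively, $h_{P_j}'(0)\le\lambda/0.49^j\le e^{L+j}$, which justifies the choice of $V$.

Using $J\lesssim\ln\frac1\eps$ and $L\le\eps^{-1/2}$, the total number of questions is
\[
\lesssim\sum_{j<J}\Big(\sqrt{\frac{L+j}{\eps_j}}+(L+j)\ln^2\frac{L+j}{\eps_j}\Big)
\lesssim\sqrt{\frac L\eps}+L\ln^4\frac1\eps\lesssim\sqrt{\frac L\eps}.
\]

\textbf{Step 2, the error.} Let $(\hat c,\hat\mu)$ be consistent, with distortion $\hat h$ and measure $\hat\nu$. The conclusions of Step 1 hold for $\hat\nu$ as well, with the same intervals and the same $\phi_j$. Put $r_j=\hat\nu(R_j)/\nu(R_j)$, and note that $r_0\in[0.9,1/0.9]$. Since $\|h_{R_j}-\hat h_{R_j}\|\le2\eps_j$, every interval $I\subset R_j$ satisfies
\begin{equation}\label{eq:Local}
|\hat\nu(I)-r_j\nu(I)|\le4\eps_jr_j\nu(R_j).
\end{equation}

For $j+1<J$, the overlap $O=R_j\cap R_{j+1}$ is either $[a_{j+1},b_j]$ or $R_{j+1}$. In both cases
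\[
\nu(O)\ge0.49\cdot0.9\,\nu(P_j)\ge0.4\max\{\nu(R_j),\nu(R_{j+1})\}.
\]
By \eqref{eq:Local}, the ratio $\hat\nu(O)/\nu(O)$ lies in $[r_i(1-10\eps_i),r_i(1+10\eps_i)]$ for both $i=j$ and $i=j+1$. Hence $|\ln(r_{j+1}/r_j)|\lesssim\eps_{j+1}$. The $\eps_j$ increase geometrically and are at most $0.01$, so $|r_j-r_0|\lesssim\eps_j$ for all $j<J$.

Combining this with \eqref{eq:Decay} and \eqref{eq:Local}, we find for intervals $I\subset R_j$ that
\[
|\hat\nu(I)-r_0\nu(I)|\lesssim\eps_j\,0.56^j=\eps\,0.7^j .
\]
Summing over the pieces $[0,p]\cap[a_j,a_{j+1}]$ gives $|\hat h(p)-r_0h(p)|\lesssim\eps$ for $p\le a_J$. On $[a_J,1]$, both $h$ and $\hat h$ take values in $[1-\eps,1]$. Taking $p=a_J$ shows $|r_0-1|\lesssim\eps$. Therefore $\|\hat h-h\|\lesssim\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Basic}}\label{pf:Basic}

Lemma~\ref{lem:Initial} gives an interval $[\underline c,\bar c]\subset(0,1)$ containing $c$, whose endpoints have logits in $[-T-L,T+L]$. In this proof, constants in $O(\cdot)$ depend only on $(\lambda,\underline c,\bar c)$. They are thus available to the learner, and are bounded in terms of $(\lambda,T)$.

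Let $J$ be large and $\eps=2^{-J}$. We determine $c$ and $h$ within $O(\eps)$ from $O(J2^J)$ basic questions. Running this procedure for consecutive values of $J$ proves the theorem.

\textbf{Step 1, nearly linear intervals.} Put $n=2^{J+1}$ and $\delta=\eps^3$. By \eqref{eq:Tame0}, Lemma~\ref{lem:Split} and \eqref{eq:Mass}, for any $p>0$ we can use $O(J)$ basic questions to find $\Gamma(p)\in(0,p)$ with
\[
e^{-\delta}c\,h(p)\le h(\Gamma(p))\le e^{\delta}c\,h(p).
\]
Iterating gives
\begin{equation}\label{eq:Orbit}
h(\Gamma^i(p))=c^ih(p)\big(1+O(\eps^2)\big),\qquad0\le i\le n+1 .
\end{equation}
Compute $b_k=\Gamma^k(1)$ for $k\le n+1$, which takes $O(J2^J)$ questions. Put $I_k=[b_{k+1},b_k]$. Then $\nu(I_k)=c^k(1-c)(1+O(\eps^2))$. For $1\le k<n$, concavity gives
\begin{equation}\label{eq:uk}
\omega(I_k)\le u_k:=\ln\frac{s(I_{k+1})}{s(I_{k-1})}=2\ln c+\ln\frac{|I_{k-1}|}{|I_{k+1}|}+O(\eps^2).
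\end{equation}
The $u_k$ are nonnegative, and their sum telescopes to at most $2\ln(\lambda/s(I_0))=O(1)$.

For $0\le j\le J$, choose $k_j\in[2^j,2^{j+1})$ minimizing $|I_{k-1}|/|I_{k+1}|$, and put $S_j=I_{k_j}$. By \eqref{eq:uk}, $\omega(S_j)\le u_{k_j}=O(2^{-j})$. Taking $k=k_J$ in \eqref{eq:uk} determines $c$ within $O(\eps)$.

\textbf{Step 2, transport.} Let $k\le k'\le n$ and $t\in[0,1]$. Let $I_{k'}(t')$ be the point of $I_{k'}$ nearest to $\Gamma^{k'-k}(I_k(t))$. Apply \eqref{eq:Orbit} to $I_k(t)$ and to both endpoints of $I_k$. This gives
\begin{equation}\label{eq:Transport}
h_{I_{k'}}(t')=h_{I_k}(t)+O(\eps^2);
\end{equation}
passing to the nearest point only truncates the normalized value to $[0,1]$. So, given an $\eta$-approximation of $h_{I_{k'}}$, we can evaluate $h_{I_k}(t)$ within $\eta+O(\eps^2)$ using $O((k'-k)J)$ questions. Such an evaluation implements a test with the same tolerance.

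\textbf{Step 3, the shapes of the $S_j$.} By \eqref{eq:Flat}, the identity is an $O(\eps)$-approximation of $h_{S_J}$. For $j=J-1,\dots,0$, put $i=J-j$. Apply Lemma~\ref{lem:Test} to $h_{S_j}$ with $w=O(2^{-j})$ and accuracy parameter $\eps2^{-i/4}$, implementing the tests by transport to $S_{j+1}$.

Each level adds $\eps2^{-i/4}+O(\eps^2)$ to the error, so all errors and tolerances remain $O(\eps)$. Level $j$ uses $O\big(2^{i/4}(2^{5i/8}+2^{-j}J)\big)$ tests, each of which takes $O(2^jJ)$ questions. The total is
\[
\sum_{i=1}^JO\big(J2^J2^{-i/8}+J^22^{i/4}\big)=O(J2^J).
\]

\textbf{Step 4, the distortion.} Let $k_*=O(J)$ be the least integer with $2\bar c^{\,k_*}\le\eps$. Let $j$ be the least integer with $2^j\ge k_*$. For large $J$ we have $j\le J$, and $k_*\le k_j<4k_*$.

If $p\le b_{k_*}$, then $0\le h(p)\le\eps$. Otherwise $p=I_k(t)$ for some $k<k_*$, and
\[
h(p)=c^{k+1}+c^k(1-c)h_{I_k}(t)+O(\eps^2).
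\]
By \eqref{eq:Transport}, transport to $S_j$ gives $h_{I_k}(t)$ within $O(\eps)$ from $O(J^2)$ questions. We know $c$ within $O(\eps)$, and the maps $c\mapsto c^k$ are Lipschitz on $[0,\bar c]$ uniformly in $k$. Hence any value $h(p)$ can be computed within $O(\eps)$ from $O(J^2)$ questions. A final application of Lemma~\ref{lem:Test}, with $w=L$, gives an $O(\eps)$-approximation of $h$ from $O(J^22^{J/2})$ further questions. \qed

\subsection{Proof of Theorem~\ref{thm:Lower}}\label{pf:Lower}

Put $M=N+1$. A design has at most $2^N$ histories of length $N$. Among any $2^M$ risk aversions, two are therefore consistent with a common history. For (a) and (b), it suffices to construct $2^M$ admissible distortions with the stated pairwise distances.

\textbf{(a)} Let $h_*(p)=\ln(1+(\lambda-1)p)/\ln\lambda$. Its slope at $0$ is $(\lambda-1)/\ln\lambda<\lambda$. Define knots $p_0,\dots,p_M$ by $1+(\lambda-1)p_i=\lambda^{i/M}$. On each of the $M$ cells, either keep $h_*$ or replace it by its chord. All $2^M$ resulting functions are distortions of members of $\cP_\lambda$. At the midpoint of any cell, $h_*$ exceeds its chord by
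\[
\frac1{\ln\lambda}\ln\cosh\frac{\ln\lambda}{2M}\ge\frac{\ln\lambda}{16M^2},
\]
because $\ln\cosh x\ge x^2/4$ for $0\le x\le\frac12$.

\textbf{(b)} Let $\psi(t)=t^2(1-t)^2$ on $[0,1]$ and $\psi=0$ elsewhere. For $\xi\in\{0,1\}^M$, put
\[
h_\xi(p)=p+\zeta\Big(p(1-p)+M^{-2}\sum_{i=0}^{M-1}\xi_i\,\psi(Mp-i)\Big).
\]
The function $\psi'$ is Lipschitz and $-1\le\psi''\le2$ almost everywhere, so $-3\zeta\le h_\xi''\le0$ almost everywhere. Also $h_\xi'(0)=1+\zeta<\lambda$ and $h_\xi'(1-)=1-\zeta\ge0$. Thus $h_\xi$ is the distortion of a member of $\cP_{\lambda,\lambda'}$. Two distinct such functions differ by $\zeta/(16M^2)$ at the midpoint of some cell.

\textbf{(c)} Let $h_1(p)=p$ and $h_2(p)=p+\frac12p(1-p)$. Their slopes lie in $[\frac12,\frac32]$, and $\|h_1-h_2\|=\frac18$. By \eqref{eq:Risk}, an arbitrary question compares
\[
c\big(h(b)-h(b')\big)\qquad\text{with}\qquad(1-c)\big(h(a')-h(a)\big).
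\]
Unless $b-b'$ and $a'-a$ are nonzero and have the same sign, one answer is valid for all risk aversions. In the remaining case put $z=\ln\frac{a'-a}{b-b'}$. One answer is valid for both $h_1$ and $h_2$ whenever $\logit c>z+\ln3$. The other is valid for both whenever $\logit c<z-\ln3$.

We maintain an interval of values of $\logit c$ for which both $(c,h_1)$ and $(c,h_2)$ are consistent. If it has length $B$, some answer to the next question leaves length at least $B/2-\ln3$. So $B+2\ln3$ shrinks by a factor of at most two in each round. Starting from $B=2T$, after $N$ rounds we have $B+2\ln3>2T/2^N\ge4$. Hence $B>0$, and both distortions remain consistent. \qed

\subsection{Proof of Theorem~\ref{thm:LowerBasic}}\label{pf:LowerBasic}

We construct a family of distortions with $n$ parameters. Each basic question is a threshold query on a single parameter, while one value of the distortion depends on the sum of all of them.

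\textbf{Step 1, the family.} Let $\tau=\ln(1/c)$, and let $\Phi(x,y)$ be the flow defined by
\[
\partial_x\Phi=\sin^2(\pi\Phi/\tau),\qquad\Phi(0,y)=y .
\]
It is smooth, nondecreasing in $x$ and strictly increasing in $y$. It satisfies
\[
\Phi(x,\Phi(x',y))=\Phi(x+x',y),\qquad\Phi(x,y+\tau)=\Phi(x,y)+\tau .
\]
The vector field and its derivative vanish at multiples of $\tau$. Hence $\Phi(x,k\tau)=k\tau$ and $\partial_y\Phi(x,k\tau)=1$ for integers $k$. By smoothness and periodicity, there is $M=M(c)\ge1$ such that
\begin{equation}\label{eq:Flow}
|\partial_y\Phi(x,y)-1|\le M|x|\quad\text{and}\quad|\partial_y^2\Phi(x,y)|\le M|x|\qquad\text{for }|x|\le1 .
\end{equation}

Let $n$ be the least positive integer with $n\log_2n\ge N$, and put
\[
\eps=\frac{\ln\lambda}{2n\tau},\qquad\kappa=\frac{\eps}{8M},\qquad t_*=\frac{n\tau}{1-\eps}.
\]
Take $N$ large enough that $\eps\le\frac14$. Let $y(t)=(1-\eps)t$ for $0\le t\le t_*$, and $y(t)=n\tau+t-t_*$ for $t\ge t_*$.

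For $\Delta=(\Delta_0,\dots,\Delta_{n-1})\in\mathbb{R}^n$, put $\xi_k=\sum_{i=k}^{n-1}\Delta_i$, with $\xi_k=0$ for $k\ge n$. Call $\Delta$ \emph{admissible} if $\max_k|\xi_k|\le\kappa$. For admissible $\Delta$, define
\[
F(t)=\Phi(\xi_k,y(t))\quad\text{when }y(t)\in[k\tau,(k+1)\tau],\qquad h_\Delta(e^{-t})=e^{-F(t)},\qquad h_\Delta(0)=0 .
\]

We check that $h_\Delta$ is the distortion of a member of $\cP_\lambda$. The function $F$ is an increasing bijection of $[0,\infty)$. On $[0,t_*]$ it is $C^1$ and piecewise smooth, and \eqref{eq:Flow} gives
\[
F'\ge\tfrac12,\qquad1-F'\ge\tfrac78\eps,\qquad|F''|\le\tfrac18\eps .
\]
Now $h_\Delta'(e^{-t})=F'(t)e^{t-F(t)}$ for $t\ne t_*$. On $[0,t_*]$ this expression increases in $t$, since its derivative is $(F''+F'(1-F'))e^{t-F}>0$. At $t_*$ it jumps upward, because $F'$ changes from $1-\eps$ to $1$. After $t_*$ it equals the constant $e^{t_*-n\tau}\le\lambda^{2/3}<\lambda$. So $h_\Delta$ is concave with slope less than $\lambda$.

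\textbf{Step 2, the information in an answer.} If $p=0$ or $q=0$, the valid answers to $G_{p,q}$ do not depend on $\Delta$. Otherwise put $y_p=y(-\ln p)$ and $y_q=y(-\ln q)$, and choose $k$ with $y_p\in[k\tau,(k+1)\tau]$. None of these depends on $\Delta$. By the identities for $\Phi$,
\begin{align*}
c\,h_\Delta(p)\le h_\Delta(q)
&\iff F(-\ln q)\le\Phi(\xi_k,y_p)+\tau\\
&\iff y_q\le\Phi\big(-\xi_{k+1},\Phi(\xi_k,y_p)+\tau\big)=\Phi(\xi_k-\xi_{k+1},y_p)+\tau .
\end{align*}
The same holds with all inequalities reversed. If $k\ge n$, the condition does not involve $\Delta$. If $k<n$, it involves only $\Delta_k=\xi_k-\xi_{k+1}$ and is monotone in that coordinate.

It follows that each history determines a box in $\mathbb{R}^n$, that is, a product of closed and possibly unbounded intervals. An admissible $\Delta$ is consistent with the history exactly when it lies in this box.

\textbf{Step 3, a volume argument.} The set $A=\{\Delta:\max_k|\xi_k|\le\kappa/2\}$ has volume $\kappa^n$, since the map $\Delta\mapsto(\xi_0,\dots,\xi_{n-1})$ has determinant one. For a fixed design, $A$ is covered by the boxes of its at most $2^N$ histories. One of these boxes, say $B$, meets $A$ and has volume at least $2^{-N}\kappa^n$. By the inequality of arithmetic and geometric means, its side lengths sum to at least $n2^{-N/n}\kappa\ge\kappa$.

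Pick $\Delta\in A\cap B$. The distances from its coordinates to the upper ends of the sides, or else to the lower ends, sum to at least $\kappa/2$. So there is $\hat\Delta\in B$ such that the coordinates of $\hat\Delta-\Delta$ all have the same weak sign and their sum has absolute value $\kappa/2$. Every $\xi_k$ changes by at most $\kappa/2$, so $\hat\Delta$ is admissible. Moreover, $|\hat\xi_0-\xi_0|=\kappa/2$.

Finally, let $p$ satisfy $y_p=\tau/2$. Then $h_\Delta(p)=\exp(-\Phi(\xi_0,\tau/2))$. The orbit of $\tau/2$ stays in $(0,\tau)$, so the derivative of $x\mapsto\exp(-\Phi(x,\tau/2))$ is bounded away from zero on $[-1,1]$. Thus $\|h_\Delta-h_{\hat\Delta}\|\ge\kappa/K'$ for some $K'=K'(c)$. Both distortions are consistent with the same history. Since $\kappa=\ln\lambda/(16Mn\tau)$ and $n\lesssim N/\ln N$, the theorem follows. \qed

\end{document}
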